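# A SHORT PROOF OF THE GATICA–HEUER THEOREM ON CONJUGATE GRADIENTS FOR DUAL-DUAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gatica and Heuer showed that two Bramble–Pasciak transformations, with suitably scaled preconditioners, turn a two-fold saddle point matrix into one that is symmetric, positive definite and spectrally equivalent to a block diagonal matrix in a special inner product. We give a short, self-contained proof. It rests on one observation: in either step, the bilinear form of the transformed matrix is a restriction of that of the inverse of a very simple block matrix. Young's inequality for this matrix gives both spectral bounds at once, with a weaker scaling condition and a better lower constant than in the original theorem. We also recover the mesh-independent iteration bound for their preconditioned Raviart–Thomas model problem, for shape-regular meshes and $L^2$-stable bases.

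*2020 Mathematics Subject Classification.* 65F10, 65F08, 65N22, 65N30.

*Key words and phrases.* Two-fold saddle point problems, Bramble–Pasciak transformation, conjugate gradient method.

## 1. Introduction

Mixed finite element methods that treat the potential, its gradient and the flux as separate unknowns produce linear systems with two nested saddle points. These dual-dual systems are indefinite, so the conjugate gradient (CG) method does not apply to them directly. For a single saddle point, Bramble and Pasciak [2] removed this obstacle by block row operations and a change of inner product. Gatica and Heuer [5] carried out that construction twice. Their main theorem [5, Theorem 2.3] says that, if the two preconditioners involved lie sufficiently far below the matrices they approximate, the resulting matrix is symmetric, positive definite and spectrally equivalent to a block diagonal one, with explicit constants.

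Their proof quotes the estimate of [2] for the first step and retraces its derivation for the second. The unknown is split into two parts that are orthogonal in energy, several identities are derived for these parts, and the lower and upper bounds are obtained separately, each by optimizing a parameter.

The single step has since been studied in other ways. Klawonn [7] interpreted it as block triangular preconditioning. Zulehner [9] and Notay [8] obtained refined bounds by analysing the associated eigenvalue problems. The recent account of Greif, Liesen and Ramme [6] derives positive definiteness from a block congruence. It obtains general spectral bounds by a separate argument, which symmetrizes with matrix square roots and invokes a further eigenvalue estimate [6, Theorem 3.2].

Here we estimate an inverse instead. If $K_0$ is the preconditioner for the leading block $K$ and $D=K-K_0$, then the transformed matrix and its block diagonal counterpart are represented by the inverses of

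$$
\begin{pmatrix} D^{-1}&-I\\ -I&K\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix} D^{-1}&0\\ 0&K\end{pmatrix}.
$$

These two matrices do not involve the constraint, and one line suffices to compare them. Symmetry, definiteness and both bounds follow together. No splitting of the unknown, eigenvalue equation, matrix square root or optimization is needed. The argument works in any inner product, so it also covers the second step.

The transformations and inner products are those of [2, 5]. Comparing a block matrix with its diagonal through a strengthened Cauchy–Schwarz inequality is a classical device of multilevel theory; see [4]. We do not claim the one-step constants as new; cf. [8, 9] and Remark 2.4. Our contribution is the representation by inverses, which we have not met in earlier work, and the proof that it gives.

The paper is organized as follows. Section 2 contains the abstract result (Theorem 2.2), which implies [5, Theorem 2.3]. In Section 3 we deduce the iteration bounds of [5] for the model problem, with preconditioner (Theorem 3.1) and, on quasi-uniform meshes, without it (Corollary 3.3).

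## 2. The transformed dual-dual system

All spaces in this section are real, finite-dimensional and nonzero. Given an inner product $\langle\cdot,\cdot\rangle$, we write $X\le Y$ if $X$ and $Y$ are symmetric with respect to it and $Y-X$ is positive semidefinite. We write $X<Y$ if $Y-X$ is moreover definite. For $X>0$ we have

$$
\langle X^{-1}v,v\rangle=\max_w\,\big(2\langle v,w\rangle-\langle Xw,w\rangle\big), \tag{2.1}
$$

so $0<X\le Y$ implies $Y^{-1}\le X^{-1}$.

Let $S^1,S^2,S^3$ be spaces with inner products $(\cdot,\cdot)$, and consider the system

$$
\begin{pmatrix} A_1&B_1^*&0\\ B_1&0&B^*\\ 0&B&0\end{pmatrix}
\begin{pmatrix}x_1\\x_2\\x_3\end{pmatrix}
=\begin{pmatrix}f_1\\f_2\\f_3\end{pmatrix}, \tag{2.2}
$$

where $A_1>0$, and $B_1:S^1\to S^2$ and $B:S^2\to S^3$ are onto. Put $\Sigma:=B_1A_1^{-1}B_1^*$. We choose symmetric positive definite preconditioners $A_0$ on $S^1$ and $M_0$ on $S^2$, and a number $\rho>0$.

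As in [5], we define on $S^1\times S^2$

$$
\mathcal M_1:=\begin{pmatrix}A_0^{-1}A_1&A_0^{-1}B_1^*\\ B_1A_0^{-1}(A_1-A_0)&B_1A_0^{-1}B_1^*\end{pmatrix},\quad
\tilde{\mathcal M}_1:=\begin{pmatrix}I&0\\0&\Sigma\end{pmatrix},\quad
\mathcal M_0:=\begin{pmatrix}\rho I&0\\0&M_0\end{pmatrix}.
$$

With $\mathcal B:=(0\;\;{-B})$ and $\mathcal B^*q:=(0,-B^*q)^T$, we define on $(S^1\times S^2)\times S^3$

$$
\mathcal M:=\begin{pmatrix}\mathcal M_0^{-1}\mathcal M_1&\mathcal M_0^{-1}\mathcal B^*\\ \mathcal B\mathcal M_0^{-1}(\mathcal M_1-\mathcal M_0)&\mathcal B\mathcal M_0^{-1}\mathcal B^*\end{pmatrix},\qquad
\tilde{\mathcal M}:=\begin{pmatrix}I&0\\0&\mathcal B\mathcal M_1^{-1}\mathcal B^*\end{pmatrix}.
$$

The invertibility of $\mathcal M_1$ will be part of the proof. Invertible block row operations turn (2.2) into

$$
\mathcal Mx=\begin{pmatrix}\mathcal M_0^{-1}F\\ \mathcal B\mathcal M_0^{-1}F+f_3\end{pmatrix},
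\qquad F:=\begin{pmatrix}A_0^{-1}f_1\\ B_1A_0^{-1}f_1-f_2\end{pmatrix}. \tag{2.3}
$$

For $U=(u_1,u_2)$ and $W=(w_1,w_2)$, the bilinear forms belonging to the two steps are

$$
\begin{aligned}
[U,W]_1&:=((A_1-A_0)u_1,w_1)+(u_2,w_2),\\
[(U,u_3),(W,w_3)]&:=[(\mathcal M_1-\mathcal M_0)U,W]_1+(u_3,w_3).
\end{aligned}
$$

We make the following assumptions.

**(A1)** $\alpha_0A_1\le A_0\le\alpha_1A_1$ with constants $\alpha_0,\alpha_1>0$.

**(A2)** $\alpha_1<1$.

These make $[\cdot,\cdot]_1$ an inner product, and the block diagonal operators $\mathcal M_0$ and $\tilde{\mathcal M}_1$ are symmetric with respect to it. Set $\alpha:=1-\alpha_0\in(0,1)$.

**(A3)** $\beta_0\tilde{\mathcal M}_1\le\mathcal M_0\le\beta_1\tilde{\mathcal M}_1$ with respect to $[\cdot,\cdot]_1$, with constants $\beta_0,\beta_1>0$.

**(A4′)** $\beta_1(1+\sqrt\alpha)<1$.

Assumptions (A1)–(A3) are those of [5], and (A4′) is weaker than their (A4); see Remark 2.3. The following lemma handles both steps.

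**Lemma 2.1.** *Let $V$ and $Q$ be spaces with inner products $\langle\cdot,\cdot\rangle$, and let $C:V\to Q$ be onto, with adjoint $C^*$. Let $K,K_0>0$ on $V$ and $0<\varepsilon<1$ satisfy*

$$0<D:=K-K_0\le\varepsilon^2K .$$

*Then, with respect to the inner product $\{(u,p),(v,q)\}:=\langle Du,v\rangle+\langle p,q\rangle$ on $V\times Q$, the operators*

$$
\mathcal K:=\begin{pmatrix}K_0^{-1}K&K_0^{-1}C^*\\ CK_0^{-1}D&CK_0^{-1}C^*\end{pmatrix},\qquad
\tilde{\mathcal K}:=\begin{pmatrix}I&0\\0&CK^{-1}C^*\end{pmatrix}
$$

*are symmetric and positive definite, and*

$$(1+\varepsilon)^{-1}\tilde{\mathcal K}\le\mathcal K\le(1-\varepsilon)^{-1}\tilde{\mathcal K}.$$

*Proof.* On $V\times V$, with the product inner product, consider the symmetric operators

$$
G:=\begin{pmatrix}D^{-1}&-I\\-I&K\end{pmatrix},\qquad J:=\begin{pmatrix}D^{-1}&0\\0&K\end{pmatrix}.
$$

For $a,b\in V$, Young's inequality and $D\le\varepsilon^2K$ give

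$$
2|\langle a,b\rangle|\le\varepsilon\langle D^{-1}a,a\rangle+\varepsilon^{-1}\langle Db,b\rangle
\le\varepsilon\big(\langle D^{-1}a,a\rangle+\langle Kb,b\rangle\big).
$$

Thus $0<(1-\varepsilon)J\le G\le(1+\varepsilon)J$, and therefore

$$
0<(1+\varepsilon)^{-1}J^{-1}\le G^{-1}\le(1-\varepsilon)^{-1}J^{-1}. \tag{2.4}
$$

The inverses are

$$
G^{-1}=\begin{pmatrix}DK_0^{-1}K&DK_0^{-1}\\ K_0^{-1}D&K_0^{-1}\end{pmatrix},\qquad
J^{-1}=\begin{pmatrix}D&0\\0&K^{-1}\end{pmatrix}.
$$

To check the first, multiply from the left by $G$ and use $K-D=K_0$ and $KK_0^{-1}D=D+DK_0^{-1}D=DK_0^{-1}K$. Hence, with $E(u,p):=(u,C^*p)$,

$$
\{\mathcal Kx,y\}=\langle G^{-1}Ex,Ey\rangle,\qquad
\{\tilde{\mathcal K}x,y\}=\langle J^{-1}Ex,Ey\rangle
\qquad(x,y\in V\times Q).
$$

Since $C$ is onto, $E$ is injective, and all assertions follow from (2.4). ∎

We can now prove the main result.

**Theorem 2.2.** *Assume* (A1)–(A3) *and* (A4′), *and put $\delta:=1-\beta_0(1-\sqrt\alpha)\in(0,1)$. Then $[\cdot,\cdot]$ is an inner product on $S^1\times S^2\times S^3$. With respect to it, $\mathcal M$ and $\tilde{\mathcal M}$ are symmetric and positive definite, and*

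$$
\frac{1}{1+\sqrt\delta}\,\tilde{\mathcal M}\le\mathcal M\le\frac{1}{1-\sqrt\delta}\,\tilde{\mathcal M}. \tag{2.5}
$$

*Proof.* By (A1) and (A2), $0<A_1-A_0\le\alpha A_1$. Lemma 2.1 with $(K,K_0,C,\varepsilon)=(A_1,A_0,B_1,\sqrt\alpha)$ shows that, with respect to $[\cdot,\cdot]_1$,

$$
0<(1-\sqrt\alpha)\mathcal M_1\le\tilde{\mathcal M}_1\le(1+\sqrt\alpha)\mathcal M_1 .
$$

By (A3) and (A4′) it follows that

$$
(1-\delta)\mathcal M_1\le\mathcal M_0\le\beta_1(1+\sqrt\alpha)\mathcal M_1<\mathcal M_1,
$$

so that $0<\mathcal M_1-\mathcal M_0\le\delta\mathcal M_1$. The map $\mathcal B$ is onto, and $\mathcal B^*$ is its adjoint with respect to $[\cdot,\cdot]_1$, because

$$[U,\mathcal B^*q]_1=-(u_2,B^*q)=(\mathcal BU,q).$$

We may thus apply Lemma 2.1 on $V=S^1\times S^2$, equipped with $[\cdot,\cdot]_1$, and $Q=S^3$, taking $(K,K_0,C,\varepsilon)=(\mathcal M_1,\mathcal M_0,\mathcal B,\sqrt\delta)$. Then $\{\cdot,\cdot\}=[\cdot,\cdot]$, $\mathcal K=\mathcal M$ and $\tilde{\mathcal K}=\tilde{\mathcal M}$, which proves the theorem. ∎

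**Remark 2.3.** Theorem 2.2 contains [5, Theorem 2.3], including its constants. Write

$$
\ell(t):=\Big(1+\frac t2+\sqrt{t+\frac{t^2}4}\Big)^{-1},\qquad
\lambda_1:=\frac{1+\sqrt\alpha}{1-\alpha}=\frac1{1-\sqrt\alpha},
$$

so that $\delta=1-\beta_0/\lambda_1$. The theorem in [5] assumes (A1)–(A3) and the condition (A4), which reads $\beta_1<\ell(\alpha)$. It asserts $\Lambda_0\tilde{\mathcal M}\le\mathcal M\le\Lambda_1\tilde{\mathcal M}$ with

$$
\Lambda_0=\ell(\delta),\qquad \Lambda_1=\frac{\lambda_1}{\beta_0}\big(1+\sqrt\delta\big)=\frac1{1-\sqrt\delta}.
$$

Clearly $\ell(t)<(1+\sqrt t)^{-1}$ for $t>0$. Hence (A4) implies (A4′), the lower constant in (2.5) exceeds $\Lambda_0$, and the upper constant equals $\Lambda_1$.

**Remark 2.4.** The constants of Lemma 2.1 cannot be improved. For $V=Q=\mathbb R$, $K=C=1$ and $K_0=1-\varepsilon^2$, we have $\tilde{\mathcal K}=I$, and $\mathcal K$ has the eigenvalues $(1\pm\varepsilon)^{-1}$. This is an instance of the spectrum computed in [6, (17)].

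## 3. Application to the dual-dual mixed method

**3.1. The model problem and its discretization.** Let $\Omega\subset\mathbb R^2$ be a bounded polygonal domain, $f\in L^2(\Omega)$ and $g\in H^{1/2}(\partial\Omega)$. We consider

$$
-\operatorname{div}(\kappa\nabla u)=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega,
$$

where the matrix function $\kappa$ is symmetric and $k_0I\le\kappa(x)\le k_1I$ with constants $k_0,k_1>0$.

Let $\{\mathcal T_h\}$ be a shape-regular family of conforming triangulations. The gradient is approximated in the space $X_{1,h}$ of piecewise lowest order Raviart–Thomas fields, without continuity conditions. The flux is approximated in $M_{1,h}:=X_{1,h}\cap H(\operatorname{div};\Omega)$, and $u$ in the space $M_h$ of piecewise constants.

We fix bases and identify functions with their coefficient vectors. The Euclidean inner product and norm are $(\cdot,\cdot)$ and $|\cdot|$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. The Galerkin scheme of [5] is the system (2.2) with

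$$
(A_1\theta,\zeta)=\int_\Omega\kappa\theta\cdot\zeta,\qquad
(B_1\theta,\tau)=-\int_\Omega\theta\cdot\tau,\qquad
(B\tau,v)=-\int_\Omega v\operatorname{div}\tau
$$

for $\theta,\zeta\in X_{1,h}$, $\tau\in M_{1,h}$ and $v\in M_h$. The right-hand side plays no role below.

We assume that the three bases are $L^2$-stable: there are $c_0,c_1>0$, independent of $h$, such that

$$
c_0|w|^2\le\|w\|^2\le c_1|w|^2\qquad\text{for all $w$ in $X_{1,h}$, $M_{1,h}$ or $M_h$.} \tag{3.1}
$$

This holds for the usual local bases if each basis function $\varphi_i$ is scaled so that $\|\varphi_i\|_{L^\infty(T)}\simeq h_T^{-1}$ on the triangles $T$ of its support. Here $h_T$ is the diameter of $T$, and $\simeq$ means equivalence with mesh-independent constants. Indeed, shape regularity and norm equivalence on the reference triangle give

$$
\|w\|_{L^2(T)}^2\simeq h_T^2\sum_i w_i^2\|\varphi_i\|_{L^\infty(T)}^2\simeq\sum_{i:\,T\subset\operatorname{supp}\varphi_i}w_i^2 ,
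$$

and each support consists of at most two triangles.

In [5] the basis functions are scaled to $L^\infty$-norm $O(h^{-1})$. We read this as exact order $h^{-1}$ on quasi-uniform meshes, which the lower bound for $A_1$ in [5, (3.11)] requires. That setting is a special case of (3.1).

**3.2. Convergence of the conjugate gradient method.** We use the classical CG estimate; see [1, Chapter IV]. Suppose that $0<\gamma_0\mathcal P\le\mathcal M\le\gamma_1\mathcal P$ with respect to $[\cdot,\cdot]$. Then the errors $e_k$ of the CG method in this inner product, with preconditioner $\mathcal P$, satisfy

$$
[\mathcal Me_k,e_k]^{1/2}\le2\left(\frac{\sqrt{\gamma_1/\gamma_0}-1}{\sqrt{\gamma_1/\gamma_0}+1}\right)^{k}[\mathcal Me_0,e_0]^{1/2}. \tag{3.2}
$$

The next theorem is [5, Theorem 3.3], with explicit admissible parameters.

**Theorem 3.1.** *Assume* (3.1). *Let $A_0=\mu I$ and $M_0=\omega I$, where $\mu,\rho,\omega$ are independent of $h$ and*

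$$
0<\mu<k_0c_0,\qquad 0<\rho\le\frac12,\qquad 0<\omega\le\frac{c_0}{2k_1}.
$$

*Let $\mathcal P:=\operatorname{diag}(I,I,P)$, where $p_0BB^*\le P\le p_1BB^*$ with $p_0,p_1>0$ independent of $h$. Then $[\cdot,\cdot]$ is an inner product, and there are $\gamma_0,\gamma_1>0$, independent of $h$, such that*

$$0<\gamma_0\mathcal P\le\mathcal M\le\gamma_1\mathcal P$$

*with respect to it. In particular, the preconditioned CG method for* (2.3) *reduces the energy norm of the error by any fixed factor in a number of steps that is bounded independently of $h$.*

The proof needs the following facts about the blocks.

**Lemma 3.2.** *Assume* (3.1), *and put $s_0:=c_0/k_1$ and $s_1:=c_1/k_0$. Then $B_1$ and $B$ are onto, and*

$$
k_0c_0I\le A_1\le k_1c_1I,\qquad s_0I\le\Sigma\le s_1I .
$$

*Proof.* The bounds for $A_1$ are immediate from (3.1). By (2.1),

$$
(\Sigma\tau,\tau)=\max_{\zeta\in X_{1,h}}\int_\Omega(2\zeta\cdot\tau-\kappa\zeta\cdot\zeta).
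$$

The integrand is at most $\tau\cdot\tau/k_0$. The choice $\zeta=\tau/k_1$ is admissible because $M_{1,h}\subset X_{1,h}$, and it makes the integrand at least $\tau\cdot\tau/k_1$. With (3.1) we obtain the bounds for $\Sigma$, which also show that $B_1$ is onto.

Finally, let $B^*v=0$. Testing with the Raviart–Thomas function of each edge shows that $v$ has no jump across interior edges and vanishes on triangles with a boundary edge. Hence $v=0$, and $B$ is onto. ∎

*Proof of Theorem 3.1.* By Lemma 3.2, assumptions (A1)–(A3) hold with

$$
\alpha_0=\frac{\mu}{k_1c_1},\qquad \alpha_1=\frac{\mu}{k_0c_0}<1,\qquad
\beta_0=\min\Big\{\rho,\frac{\omega}{s_1}\Big\},\qquad \beta_1=\frac12 .
$$

Assumption (A4′) holds because $\alpha<1$. Thus Theorem 2.2 applies, with $\delta$ independent of $h$.

Direct multiplication gives $\mathcal M_1(-A_1^{-1}B_1^*y,\,y)^T=(0,\Sigma y)^T$, and therefore

$$\mathcal B\mathcal M_1^{-1}\mathcal B^*=B\Sigma^{-1}B^*.$$

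By Lemma 3.2, this matrix lies between $(s_1p_1)^{-1}P$ and $(s_0p_0)^{-1}P$, and $P>0$. The operators $\tilde{\mathcal M}$ and $\mathcal P$ differ only in their last diagonal block, on which $[\cdot,\cdot]$ is Euclidean. Hence (2.5) gives the asserted inequalities with

$$
\gamma_0=\frac{\min\{1,(s_1p_1)^{-1}\}}{1+\sqrt\delta},\qquad
\gamma_1=\frac{\max\{1,(s_0p_0)^{-1}\}}{1-\sqrt\delta}.
$$

The iteration bound follows from (3.2). ∎

We also recover [5, Corollary 3.5], which concerns the method without preconditioner.

**Corollary 3.3.** *Assume* (3.1), *let the meshes be quasi-uniform, and choose $\mu,\rho,\omega$ as in Theorem 3.1. Then $\gamma_0'I\le\mathcal M\le\gamma_1'h^{-2}I$ with respect to $[\cdot,\cdot]$, where $\gamma_0',\gamma_1'>0$ are independent of $h$. The CG method for* (2.3) *reduces the energy norm of the error by any fixed factor in $O(h^{-1})$ steps.*

*Proof.* We use the inf-sup condition for Raviart–Thomas elements [3] and the inverse inequality. They provide constants $b_0,b_1>0$, independent of $h$, such that for all $v\in M_h$ and $\tau\in M_{1,h}$

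$$
\sup_{0\ne\sigma\in M_{1,h}}\frac{\int_\Omega v\operatorname{div}\sigma}{\|\sigma\|_{H(\operatorname{div};\Omega)}}\ge b_0\|v\|,
\qquad \|\operatorname{div}\tau\|\le b_1h^{-1}\|\tau\| .
$$

With (3.1), these give $c_0b_0|v|\le|B^*v|\le c_1b_1h^{-1}|v|$. Now apply Theorem 3.1 with $P=BB^*$, and then (3.2) with the identity as preconditioner. ∎
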